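\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}

\title{On the Mixing Time of Split--Merge Samplers for Dirichlet Process Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Split--merge moves are the standard remedy for slow mixing of the Gibbs sampler in Dirichlet process mixture models (DPMMs), but the evidence that they work has been empirical. We bound their mixing time for the Gaussian location model in dimension $d$, given $n$ observations from the model whose largest true cluster has size $N$. If $d\gtrsim N+\log n$, a sampler built from three standard moves mixes in $O(n^3d)$ steps from every start, whereas the Gibbs sampler can need $e^{\Omega(d)}$ steps. If $d\ge(\log n)^5$ and $N\ge d^{\log d}$, every split--merge sampler has mixing time at least $e^{d/\log d}$, whatever its proposals. Hence no such sampler mixes in time polynomial in $n$ and $d$, even on a sample from a single Gaussian.
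\end{abstract}

\section{Introduction}

Mixture models based on the Dirichlet process \cite{Ferguson,Lo} turn clustering into the problem of sampling a posterior distribution on partitions. The basic algorithm is the collapsed Gibbs sampler, which reassigns one observation at a time \cite{Neal}. To separate two populations that share a cluster, it may have to pass through partitions of very low probability.

Split--merge moves make such a change in one step \cite{RG,GR}. Widely used versions include the proposals of Jain and Neal \cite{JN} and the sequentially allocated proposal of Dahl \cite{Dahl}. Later work developed particle proposals \cite{BDR}, combined informed and uninformed proposals \cite{WR}, and carried the moves over to topic models \cite{WB} and mixtures of finite mixtures \cite{MH18}.

Whether these samplers mix rapidly has remained open. For mixture posteriors, the available theory concerns other algorithms. Tosh and Dasgupta \cite{TD} construct data sets on which the Gibbs sampler for a finite Gaussian mixture is slow. Mou et al.\ \cite{Mou} obtain polynomial mixing for a power posterior with two symmetric components. Ascolani, Manildo and Zanella \cite{AMZ} compare reversible and non-reversible single-observation updates. Split--merge chains are well understood when there are no data, through their link with random transpositions \cite{DS,DMZZ}. To our knowledge, neither a polynomial upper bound nor a superpolynomial lower bound has been published for a split--merge sampler on a DPMM posterior.

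We prove bounds of both kinds for the Gaussian location model. The data come from the model itself, given an arbitrary true partition whose largest block has size $N$.
\begin{itemize}
\item When $d\gtrsim N+\log n$, the combination of Gibbs updates, simple random split--merge moves and sequentially allocated moves has spectral gap at least of order $n^{-2}$. It mixes in $O(n^3d)$ steps. The number of clusters is unrestricted, and clusters may be arbitrarily small. In the same regime, Gibbs updates alone can take time exponential in $d$.
\item When $d\ge(\log n)^5$ and $N\ge d^{\log d}$, every chain that moves by splits, merges and single reassignments has mixing time at least $e^{d/\log d}$. The chain need not be reversible, and its proposals may use unlimited computation.
\end{itemize}
Thus split--merge moves can give an exponential speed-up, but no design of proposals gives polynomial mixing in general. The obstruction comes from the noise. A large Gaussian sample can be divided into many small spurious clusters, each of which holds on to its points, and no two of which gain from merging.

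Several of our techniques have earlier sources. Comparing the posterior mass of partitions with that of their splits, and counting the merges that undo them, is used in \cite{MH14,YXHJ} to study the number of clusters. Bounding a spectral gap through a map to more probable states follows \cite{YWJ,ZC}. Our lower bound combines planting \cite{ACO}, the strengthening of a second moment bound by concentration \cite{Frieze}, and a Peierls argument.

Section~\ref{sec:prelim} describes the model and the samplers. Section~\ref{sec:upper} proves the upper bound and the separation from Gibbs sampling. Section~\ref{sec:lower} proves the general lower bound, and Section~\ref{sec:disc} discusses what remains open.

\medskip
\noindent\textit{Notation:} We write $[n]=\{1,\dots,n\}$, with $n\ge2$, and $x_A=\sum_{i\in A}x_i$. The standard normal density on $\mathbb R^d$ is $\phi$. Constants $c,C>0$ depend only on the fixed hyperparameters $\alpha,\sigma$ and may change from line to line.

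\section{Preliminaries}\label{sec:prelim}

We consider the DPMM with concentration $\alpha$, base measure $\mathcal N(0,\sigma^2I_d)$ and kernel $\mathcal N(\theta,I_d)$. Put $\tau=\sigma^{-2}$. The posterior probability of a partition $P$ of $[n]$ is
\begin{align*}
\pi(P)&\propto\prod_{A\in P}h(A),\qquad h(A)=\alpha\,(|A|-1)!\;m(A),\\
m(A)&=(1+\sigma^2|A|)^{-d/2}\exp\Big(\frac{\|x_A\|^2}{2(|A|+\tau)}\Big)\prod_{i\in A}\phi(x_i),
\end{align*}
where $m(A)$ is the marginal density of one cluster. Splitting a block into $A$ and $B$ multiplies $\pi$ by
\[
R(A,B)=\frac{h(A)h(B)}{h(A\cup B)}.
\]
Let $j=\min(|A|,|B|)$. The factorials contribute a factor between $n^{-j}$ and $1$ to $R(A,B)$. The powers of $1+\sigma^2|\cdot|$ contribute $(1+y)^{-d/2}$, where
\begin{equation}\label{eq:y}
y=\frac{\sigma^2|A||B|}{|A|+|B|+\tau}\in\Big[\frac{\sigma^2j}{2+\tau},\ \sigma^2j\Big].
\end{equation}

\paragraph{Data.} Fix any partition $P^*$ of $[n]$, and let $N$ be the size of its largest block. Each block receives an independent mean from $\mathcal N(0,\sigma^2I_d)$, and each observation is its block's mean plus independent $\mathcal N(0,I_d)$ noise. The block of $P^*$ containing $i$ is the \emph{type} of $i$. A set is \emph{pure} if all its points have the same type.

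\paragraph{Samplers.} Two partitions are \emph{adjacent} if one arises from the other by splitting a block in two, merging two blocks, or moving one point to another block. A \emph{split--merge sampler} is any Markov chain with invariant law $\pi$ that either stays put or moves to an adjacent partition at each step. Its mixing time $\tmix$ is the first time at which its law is within $1/4$ of $\pi$ in total variation, from every start.

The \emph{standard sampler} stays put with probability $1/2$. Otherwise it performs one of the following three moves, chosen uniformly.
\begin{itemize}
\item A \emph{Gibbs move} picks a uniform point and resamples its block from its conditional law under $\pi$. Opening a new block is allowed.
\item A \emph{simple random move} \cite{JN} picks a uniform pair $i\ne i'$. Let $U$ be the union of their blocks, and let $q$ be the uniform law on splits $U=A\cup B$ with $i\in A$ and $i'\in B$. If $i,i'$ share a block, it proposes $(A,B)\sim q$ and accepts with probability $\min\{1,R(A,B)/q(A,B)\}$. If they lie in different blocks $A,B$, it merges these with probability $\min\{1,q(A,B)/R(A,B)\}$.
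\item A \emph{sequential move} \cite{Dahl} is the same, with a different $q$. It first draws a uniform ordering of $U\setminus\{i,i'\}$. Given the ordering, $q$ is the law of the split built from $A=\{i\}$ and $B=\{i'\}$ by adding each point $l$ in turn to $A$ or $B$. The two probabilities are proportional to $h(A\cup\{l\})/h(A)$ and $h(B\cup\{l\})/h(B)$.
\end{itemize}
All three moves are reversible with respect to $\pi$ and take $O(nd)$ arithmetic operations.

\paragraph{Basic estimates.} For a small constant $\delta$, let $\mathcal G$ be the event that
\[
\big|\ip{x_i}{x_l}/d-\mathbf 1\{i=l\}-\sigma^2\mathbf 1\{i,l\text{ have the same type}\}\big|\le\delta\quad\text{for all }i,l.
\]
By Bernstein's inequality, $\PP(\mathcal G)\ge1-e^{-cd}$ when $d\ge C\log n$. We will decrease $\delta$ finitely many times.

Let $Q_A=\E\|x_A\|^2/d$. This equals $|A|$ plus $\sigma^2$ times the sum of the squared type counts of $A$. For $i\notin A$, put $b=|A|+\tau$, let $\nu$ be the number of points of $A$ with the type of $i$, and define
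\begin{align*}
D(i,A)&=\frac{b}{b+1}\Big(1+\sigma^2+\frac{Q_A}{b^2}\Big)+\log\Big(1+\frac1b\Big)-\frac{2\sigma^2\nu}{b+1},\\
f(b)&=1+2\sigma^2-\frac{2+2\sigma^2}{b+1}+\log\Big(1+\frac1b\Big).
\end{align*}
Differentiation shows that $f$ increases strictly on $[\tau,\infty)$ to the limit $1+2\sigma^2$. Put $D_0=D(i,\emptyset)=1+\log(1+\sigma^2)$.

\begin{lemma}\label{lem:basic}
Let $d\ge C\log n$. On $\mathcal G$, the following hold for all disjoint nonempty $A,B$, and in (c) also for $A=\emptyset$.
\begin{enumerate}
\item[(a)] If $A$ is pure and $B$ has no point of its type, then $R(A,B)\ge e^{cd}$.
\item[(b)] If $A\cup B$ is pure, then $R(A,B)\le\alpha(1+y)^{-d/2}e^{2\delta jd}$.
\item[(c)] For $i\notin A$, we have $\big|\frac2d\log\frac{m(A\cup\{i\})}{m(A)}+\log(2\pi)+D(i,A)\big|\le4\delta$.
\end{enumerate}
Moreover, there is $c_0=c_0(\sigma)>0$ such that
\begin{align}
D(i,A)&\le D_0&&\text{if $A\cup\{i\}$ is pure},\label{eq:D1}\\
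D(i,A)&\ge D_0+c_0-2\sigma^2\nu/(b+1)&&\text{if }A\ne\emptyset,\label{eq:D2}\\
D(i,A)&\le f(b)-2\sigma^2\nu/(b+1),&&\text{with equality if $A$ is pure}.\label{eq:D3}
\end{align}
\end{lemma}

\begin{proof}
The quantity
\[
\frac1d\Big(\frac{\|x_A\|^2}{|A|+\tau}+\frac{\|x_B\|^2}{|B|+\tau}-\frac{\|x_{A\cup B}\|^2}{|A|+|B|+\tau}\Big)
\]
is a combination of the $\ip{x_i}{x_l}/d$ whose coefficients have absolute sum at most $4j$. It is therefore within $4\delta j$ of its mean.

We have $Q_A\le\sigma^2|A|(|A|+\tau)$, with equality for pure sets. So the mean is zero in case (b), which proves (b). In case (a), $Q_{A\cup B}=Q_A+Q_B$. The terms in $Q_A$ contribute $y$ to the mean, and those in $Q_B$ contribute a nonnegative amount. By \eqref{eq:y}, $y-\log(1+y)\ge cj$. Hence $R(A,B)\ge\alpha n^{-j}e^{(c-4\delta)jd/2}$, which gives (a).

The ratio in (c) is the $\mathcal N(x_A/b,(1+1/b)I_d)$ density at $x_i$. The claim follows because $\|x_i-x_A/b\|^2/d$ is within $4\delta$ of $1+\sigma^2+Q_A/b^2-2\sigma^2\nu/b$.

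The bound on $Q_A$ gives \eqref{eq:D3}. If $A\cup\{i\}$ is pure, then $D(i,A)=1+\log(1+1/b)$, which gives \eqref{eq:D1}. For \eqref{eq:D2}, drop $Q_A$. The function $b(1+\sigma^2)/(b+1)+\log(1+1/b)$ equals $D_0$ at $b=\tau$ and is strictly increasing afterwards, while $b\ge\tau+1$.
\end{proof}

\section{An Upper Bound for the Standard Sampler}\label{sec:upper}

We first show that the standard sampler mixes rapidly when no true cluster is large compared with the dimension. We then show that Gibbs moves alone do not.

\subsection{Rapid mixing}

\begin{theorem}\label{thm:upper}
For every $P^*$ and every $d\ge C(N+\log n)$, the following holds with probability at least $1-e^{-cd}$. The posterior satisfies $\pi(P^*)\ge1-e^{-cd}$, the standard sampler has spectral gap at least $c/n^2$, and
\[
\tmix\le Cn^3d.
\]
\end{theorem}

\begin{rmk}
The proof uses only lower bounds on transition probabilities. The result therefore survives the addition of other reversible moves, such as the restricted Gibbs proposals of \cite{JN}, provided that our three moves keep probabilities bounded below.
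\end{rmk}

\begin{proof}
Suppose that $A\cup B$ is pure, so that its observations have density $m(A\cup B)$. Then $\E\sqrt{m(A)m(B)/m(A\cup B)}$ is a Hellinger affinity. It can only increase if we keep just one observation from each of $A$ and $B$. Hence it is at most $\rho_0^d$, where $\rho_0<1$ is the affinity between the centered bivariate normals with variances $1+\sigma^2$ and covariances $\sigma^2$ and $0$.

There are at most $n3^N$ such pairs $(A,B)$. By Markov's inequality, outside an event of probability $n3^N\rho_0^{d/2}\le e^{-cd}$,
\begin{equation}\label{eq:pure}
R(A,B)\le\alpha\rho_0^d\qquad\text{whenever $A\cup B$ is pure}.
\end{equation}
We assume \eqref{eq:pure} and $\mathcal G$ from now on. Set $\kappa=\min\{1/2,\,c_0/(4\sigma^2)\}$. The next lemma is proved after the theorem.

\begin{lemma}\label{lem:seq}
There is a constant $a_0$ with the following property. Let $U$ be an impure block with $|U|>a_0$, in which each type present has more than $\kappa|U|$ points. Let $A$ consist of its points of one type, and let $B=U\setminus A$. Given any chosen pair $i\in A$, $i'\in B$, the sequential move proposes $(A,B)$ with probability at least $c$.
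\end{lemma}

For each $P\ne P^*$ we define an adjacent partition $T(P)$ such that
\begin{equation}\label{eq:T}
\pi(T(P))\ge e^{cd}\pi(P),\qquad \PP(P\to T(P))\ge c/n^2 .
\end{equation}

\emph{Case 1: some block $U$ has a point $i$ whose type occurs at most $\kappa|U|$ times in $U$.} By \eqref{eq:D2}, $D(i,U\setminus\{i\})\ge D_0+c_0/2$. Making $i$ a singleton therefore multiplies $\pi$ by at least $(\alpha/n)e^{(c_0/2-8\delta)d/2}\ge e^{cd}$. Let $T(P)$ be the most probable outcome of a Gibbs move at $i$. There are at most $n$ outcomes, so \eqref{eq:T} holds.

\emph{Case 2: Case 1 fails, and some block $U$ is impure.} Let $T(P)$ split off all points of one type from $U$. By Lemma~\ref{lem:basic}(a), this multiplies $\pi$ by at least $e^{cd}$. Since $q\le1$, the split is accepted whenever it is proposed. If $|U|\le a_0$, the simple random move proposes it with probability at least $2^{-a_0}/n^2$. Otherwise Lemma~\ref{lem:seq} applies.

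\emph{Case 3: all blocks are pure.} Since $P\ne P^*$, two blocks $A,B$ have the same type. Let $T(P)$ merge them. By \eqref{eq:pure}, $R(A,B)\le\min\{e^{-cd},2^{-N}\}$. Thus the simple random move performs this merge whenever it picks $i\in A$ and $i'\in B$.

Now fix $P'$ and count its preimages. Those from Case 1 differ from $P'$ in the placement of one point. Those from Case 2 merge two blocks of $P'$, and those from Case 3 split a pure block of $P'$. There are at most $2n^2+n2^N$ in total. Since $d\ge C(N+\log n)$, \eqref{eq:T} gives
\begin{equation}\label{eq:pre}
\sum_{P\ne P^*:\ T(P)=P'}\pi(P)\le\lambda\,\pi(P'),\qquad \lambda=e^{-cd}\le\tfrac14 .
\end{equation}
Summing over $P'$ shows that $\pi(P^*)\ge1-\lambda$.

Put $T(P^*)=P^*$, and let $F$ be any function on partitions, shifted so that $F(P^*)=0$. In $L^2(\pi)$, \eqref{eq:pre} gives $\|F\circ T\|\le\frac12\|F\|$. Hence
\[
\mathrm{Var}_\pi(F)\le\|F\|^2\le4\sum_{P\ne P^*}\pi(P)\big(F(P)-F(T(P))\big)^2 .
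\]
The pairs $\{P,T(P)\}$ are distinct because $T$ increases $\pi$. By \eqref{eq:T}, the right side is at most $Cn^2$ times the Dirichlet form of $F$. This proves the bound on the gap.

A lazy reversible chain satisfies $\tmix\le\lceil\mathrm{gap}^{-1}\log(4/\min_P\pi(P))\rceil$ \cite[Chapter 12]{LP}. On $\mathcal G$, the logarithm of $h(A)/\prod_{i\in A}\phi(x_i)$ is at most $Cd|A|$ in absolute value. There are at most $n^n$ partitions, so $\log(1/\min_P\pi(P))\le Cnd$.
\end{proof}

\noindent\textit{Proof of Lemma~\ref{lem:seq}:}
We choose constants $a_2$, $a_1$ and $a_0$, in that order. Consider two events for the random ordering:
\begin{enumerate}
\item[(i)] its first $a_1$ points belong to $A$;
\item[(ii)] for every $a_2\le t<|B|$, each type present in $B$ occurs at least $\kappa t/2$ times among the first $t$ points of $B\setminus\{i'\}$.
\end{enumerate}
For large $a_0$, each of these at most $1/\kappa$ types makes up a fraction at least $3\kappa/4$ of $B\setminus\{i'\}$. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, (ii) fails with probability at most $\kappa^{-1}\sum_{t\ge a_2}e^{-\kappa^2t/8}$. Choose $a_2\ge2+\tau$ to make this at most $1/2$. Event (i) is independent of (ii), and has probability at least $(\kappa/2)^{a_1}$ if $\kappa a_0\ge2(a_1+1)$.

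Fix an ordering satisfying both events. Suppose that all allocations so far have been correct, giving sets $A'\subseteq A$ and $B'\subseteq B$, and let $l$ be the next point.

If $l\in A$, then $D(l,B')-D(l,A')\ge c_0$ by \eqref{eq:D1} and \eqref{eq:D2}.

If $l\in B$, put $t=|B'|-1$. By \eqref{eq:D3}, $D(l,B')\le f(a_2+\tau)$ when $t<a_2$. By \eqref{eq:D3} and (ii), $D(l,B')\le1+2\sigma^2-\sigma^2\kappa/2$ when $t\ge a_2$. In both cases $D(l,B')\le1+2\sigma^2-2c_1$, for some $c_1>0$ that does not depend on $a_1$. Choose $a_1$ with $f(a_1+\tau)\ge1+2\sigma^2-c_1$. Since $A'$ is pure and $|A'|\ge a_1$, the equality case of \eqref{eq:D3} gives $D(l,A')-D(l,B')\ge c_1$.

By Lemma~\ref{lem:basic}(c), the point $l$ is misallocated with probability at most $ne^{-(\min(c_0,c_1)-8\delta)d/2}\le1/(2n)$. Thus $q(A,B)\ge1/2$ for this ordering. \qed

\subsection{Comparison with the Gibbs sampler}

\begin{theorem}\label{thm:gibbs}
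Let $\sigma^2\le5/2$, let $n\ge C$ be even, and let $P^*$ have two blocks of size $n/2$. If $d\ge C\log n$, then with probability at least $1-e^{-cd}$ the chain that uses only Gibbs moves has $\tmix\ge e^{cd}$.
\end{theorem}

\begin{proof}
Work on $\mathcal G$ and start from the one-block partition. Its posterior mass is at most $e^{-cd}$ by Lemma~\ref{lem:basic}(a). As $n\to\infty$, we have $D(i,[n]\setminus\{i\})\to1+\sigma^2/2$. This limit is below $D_0$, since $\log(1+t)>t/2$ on $(0,5/2]$. By Lemma~\ref{lem:basic}(c), each step leaves the starting state with probability at most $\alpha e^{-cd}$.
\end{proof}

When $d$ is a large constant multiple of $n$, the two mixing times on these data are $O(n^4)$ and $e^{\Omega(n)}$.

\section{A Lower Bound for All Split--Merge Samplers}\label{sec:lower}

We now turn to data with a large true cluster. For a set $\cA$ of partitions, let $\partial\cA$ be the set of partitions outside $\cA$ that are adjacent to a member of $\cA$. Limits in this section are taken as $d\to\infty$, uniformly over all $n$ and $P^*$ satisfying \eqref{eq:regime}.

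\subsection{A bottleneck in the posterior}

\begin{theorem}\label{thm:lower}
Suppose that
\begin{equation}\label{eq:regime}
d\ge(\log n)^5\qquad\text{and}\qquad N\ge d^{\log d}.
\end{equation}
With probability $1-o(1)$, there is a nonempty set $\cA$ with
\[
\pi(\cA)=o(1),\qquad \pi(\partial\cA)/\pi(\cA)=o\big(e^{-d/\log d}\big).
\]
On this event, every split--merge sampler has $\tmix\ge e^{d/\log d}$.
\end{theorem}

\begin{rmk}
The theorem includes a sample from one Gaussian, where $N=n$. Since $d\ge(\log n)^5$, the bound exceeds every polynomial in $n$ and $d$. The proof also applies to deterministic cycles of moves, and to chains with auxiliary variables whose invariant law has marginal $\pi$.
\end{rmk}

\begin{proof}
The last assertion follows from the first. Start the chain from $\pi(\cdot\mid\cA)$. By invariance, its law at every time is at most $\pi/\pi(\cA)$. It cannot leave $\cA$ without visiting $\partial\cA$, so it leaves within $t$ steps with probability at most $t\,\pi(\partial\cA)/\pi(\cA)$. For $t\le e^{d/\log d}$, its distance from $\pi$ is therefore $1-o(1)$.

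\emph{Step 1: Setup.} Let $S$ be a largest block of $P^*$, and write $x_i=\theta+\eps_i$ for $i\in S$. We condition on $\theta$ and may assume that $\|\theta\|^2\le2\sigma^2d$. For an array $\xi=(\xi_i)_{i\in S}$ and a nonempty $J\subseteq S$, define
\begin{align*}
h_\xi(J)&=\alpha e^{-\tau\|\theta\|^2/2}(|J|-1)!\,(1+\sigma^2|J|)^{-d/2}e^{\cE_\xi(J)},\\
\cE_\xi(J)&=\frac{\|\xi_J-\tau\theta\|^2}{2(|J|+\tau)} .
\end{align*}
Then $h(J)=h_\eps(J)\prod_{i\in J}\phi(\eps_i)$, so we may use $h_\eps$ to compare partitions of $S$. For any vector $v$,
\begin{align}
\cE_\xi(J)&=\sum_{i\in J}\Big(\ip{\xi_i}{v}-\frac{\|v\|^2}2\Big)-\tau\ip{\theta}{v}-\frac{\tau\|v\|^2}2+\frac{\|W(J)\|^2}{2(|J|+\tau)},\label{eq:expand}\\
W(J)&=\sum_{i\in J}(\xi_i-v)-\tau(\theta+v).\nonumber
\end{align}
Let $C_\star\ge2$ be a constant to be fixed in Section~\ref{sec:exist}, and set
\begin{gather*}
\Lambda=\log N,\qquad K=\Big\lfloor\frac{N\Lambda}{2d\log d}\Big\rfloor,\qquad a=\frac N{2K},\qquad g=\frac da,\\
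M=C_\star g,\qquad r=2\log(2K)+2M,\qquad s=\lfloor d/r\rfloor .
\end{gather*}
We will find $2K$ spurious clusters of size about $a$, with centers of squared length $r$. Condition \eqref{eq:regime} gives $(\log d)^2\le\Lambda\le d^{1/5}$. Consequently,
\begin{equation}\label{eq:params}
\begin{gathered}
g\sim\frac{\Lambda}{\log d}\ge\sqrt\Lambda\ge\log d,\qquad r\sim2\Lambda,\qquad ar\sim2d\log d,\\
d^{4/5}\le a=o(d),\qquad s=o(a),\qquad gs\sim\frac d{2\log d}.
\end{gathered}
\end{equation}
The constants denoted by $C$ below do not depend on $C_\star$ once $d$ is large.

Consider a partition of $S$ into \emph{cells} $A_1,\dots,A_{2K}$, and let $k(i)$ be the index of the cell containing $i$. A \emph{displacement} is a pair $(i,l)$ with $l\ne k(i)$. It \emph{touches} cells $k(i)$ and $l$. Two displacements are \emph{linked} if they touch a common cell, and connectedness refers to this relation.

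Throughout, $\Gamma$ denotes a set of displacements of distinct points. Let $A_k^\Gamma$ be the cells obtained by moving $i$ to cell $l$ for every $(i,l)\in\Gamma$, and put
\[
w_\xi(\Gamma)=\prod_k h_\xi(A_k^\Gamma)/h_\xi(A_k).
\]
This weight is multiplicative over the connected components of $\Gamma$.

We say that $\xi$ \emph{has a trap of depth $\gamma$} if there are cells $A_k$ and vectors $v_k$ with $\|v_k\|^2=r$ such that:
\begin{enumerate}
\item[(T1)] $\big||A_k|-a\big|\le a/\Lambda$ for all $k$, and $\ip{v_k}{v_l}\le1$ for all $k\ne l$;
\item[(T2)] $\|\sum_{i\in J}(\xi_i-v_k)\|^2\le Cd|J|$ for all $k$ and all $J\subseteq S$ with $|J\setminus A_k|\le2s$;
\item[(T3)] the sum of $w_\xi(\Gamma)$ over connected $\Gamma$ with $s\le|\Gamma|\le2s$ is at most $e^{-\gamma gs}$.
\end{enumerate}
For nonempty $J$ as in (T2), taking $v=v_k$ in \eqref{eq:expand} gives
\begin{equation}\label{eq:W}
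\|W(J)\|^2\le Cd|J|.
\end{equation}

\begin{lemma}\label{lem:trap}
With probability $1-o(1)$, the noise array $\eps$ has a trap of depth $3$.
\end{lemma}

We defer the proof to Section~\ref{sec:exist}. Assume $\mathcal G$ and fix such a trap. Let $\cA_S$ consist of the partitions $\{A_k^\Gamma\}$ for which every component of $\Gamma$ has fewer than $s$ elements. Since $s=o(a)$, each of these partitions determines $\Gamma$, and its blocks have size $(1+o(1))a$. For a family of partitions of $S$, let $H$ denote the sum of the weights $\prod_Jh_\eps(J)$ of its members. We bound the three ways of leaving $\cA_S$.

\emph{Step 2: Moving a point between blocks.} Such a move deletes at most one displacement and adds at most one. If it leaves $\cA_S$, the new set $\Gamma$ has exactly one component $\Gamma_0$ with at least $s$ elements, and $|\Gamma_0|<2s$. Removing $\Gamma_0$ gives a member of $\cA_S$ and divides the weight by $w_\eps(\Gamma_0)$. By (T3), all partitions reached in this way have total weight at most $e^{-3gs}H(\cA_S)$.

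\emph{Step 3: Splits.} Split a block $J=A_k^\Gamma$ into $J_1$ and $J_2$, the smaller of size $j$. Apply \eqref{eq:expand} with $v=v_k$ to all three sets. The sums over points cancel, so \eqref{eq:W} gives $\cE_\eps(J_1)+\cE_\eps(J_2)-\cE_\eps(J)\le Cd$. Thus
\[
R(J_1,J_2)\le\alpha(1+y)^{-d/2}e^{Cd}.
\]
By \eqref{eq:y}, this is at most $e^{-d}$ once $j$ exceeds a constant $j_0$. For $j\le j_0$, Lemma~\ref{lem:basic}(b) gives $R(J_1,J_2)\le e^{-cd}$ if $\delta$ is small enough. Each member of $\cA_S$ has at most $2K2^{2a}=e^{o(d)}$ splits. All splits together therefore have weight at most $e^{-cd}H(\cA_S)$.

\emph{Step 4: Merges.} Let $J=A_k^\Gamma$ and $J'=A_l^\Gamma$ with $k\ne l$. By \eqref{eq:W} and \eqref{eq:params}, $\eps_J-\tau\theta$ is within $o(a\sqrt r)$ of $av_k$. Likewise, $\eps_{J\cup J'}-\tau\theta$ is within $o(a\sqrt r)$ of $a(v_k+v_l)$. Since $\|v_k+v_l\|^2\le2r+2$,
\[
\cE_\eps(J)+\cE_\eps(J')-\cE_\eps(J\cup J')\ge\big(\tfrac12-o(1)\big)ar=(1-o(1))\,d\log d .
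\]
The remaining factors of $1/R(J,J')$ are at most $e^{Cd}(1+y)^{d/2}\le e^{Cd}d^{d/2}$. Hence $1/R(J,J')\le d^{-d/3}$. Each member of $\cA_S$ has $\binom{2K}2=e^{o(d)}$ merges, so all merges together have weight at most $e^{-d}H(\cA_S)$.

\emph{Step 5: The trap has small mass.} For a block $J=A_k^\Gamma$, we have $\eps_J-\tau\theta=(|J|+\tau)v_k+W(J)$. By \eqref{eq:W},
\[
\cE_\eps(J)\le|J|r/2+C\sqrt{dar}+Cd=|J|r/2+o(d\log d).
\]
The factorials of a member of $\cA_S$ multiply to at most $(2a)^N$. Also, $|\cA_S|\le(N+1)^{2Ks}\le e^{CKd}$. Using $r/2=\log(N/a)+M$ and $NM=2C_\star Kd$, we obtain
\[
\log H(\cA_S)\le N\log N-Kd\log a+o(Kd\log d).
\]
On the other hand, $\log h_\eps(S)\ge N\log N-N-Cd\Lambda=N\log N-o(Kd)$. Since $a\ge d^{4/5}$, it follows that $H(\cA_S)/h_\eps(S)=o(1)$.

\emph{Step 6: The other clusters.} Let $\cA$ be the set of refinements of $P^*$ whose restriction to $S$ lies in $\cA_S$. On refinements of $P^*$, the posterior is a product over the blocks of $P^*$. Step 5 therefore gives $\pi(\cA)=o(1)$. By Steps 2--4, the refinements of $P^*$ in $\partial\cA$ have mass at most $(e^{-3gs}+e^{-cd})\pi(\cA)$.

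Any other member of $\partial\cA$ arises by merging blocks of different types, or by moving a point to a block of another type. There are at most $2n^2$ such moves from each member of $\cA$. Each multiplies $\pi$ by at most $ne^{-cd}$, by Lemma~\ref{lem:basic}(a) and (c), \eqref{eq:D1} and \eqref{eq:D2}. Since $3gs\sim\frac32d/\log d$ and $\log n=o(d)$, the theorem follows.
\end{proof}

The lower bound holds even when the whole model is correct and the posterior is easy to approximate.

\begin{cor}
Draw $P^*$ from the Dirichlet process prior, and suppose that $(\log n)^5\le d\le\exp(\frac12\sqrt{\log n})$. With probability tending to one as $n\to\infty$:
\begin{enumerate}
\item[(a)] $P^*$ can be computed in $O(n^2d)$ operations, and $\pi(P^*)=1-o(1)$;
\item[(b)] every split--merge sampler has $\tmix\ge e^{d/\log d}$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\widehat P$ consist of the components of the graph that joins $i$ and $l$ when $\ip{x_i}{x_l}>\sigma^2d/2$. On $\mathcal G$ we have $\widehat P=P^*$. Since $\pi$ is now the conditional law of $P^*$ given the data, $\E[1-\pi(\widehat P)]=\PP(\widehat P\ne P^*)\to0$. This proves (a). The expected number of blocks is at most $1+\alpha(1+\log n)$, so $N\ge\sqrt n$ with probability tending to one. Then \eqref{eq:regime} holds, and (b) follows.
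\end{proof}

\subsection{Existence of traps}\label{sec:exist}

We construct a random array that has a trap by design, and show that Gaussian noise lies close to such an array. We use two standard bounds on spherical caps. If $\omega$ is uniform on the unit sphere of $\mathbb R^d$, $u$ is a unit vector and $0\le t<1$, then
\begin{equation}\label{eq:cap}
\PP(|\ip\omega u|\ge t)\le\min\big\{2e^{-dt^2/2},\ (1-t^2)^{(d-1)/2}\big\}.
\end{equation}

Let $\mathcal B(u)$ be the set of unit vectors $\omega$ with $r\le d\ip\omega u^2\le r+1$, and let $p$ be its uniform measure. The density of $\sqrt d\ip\omega u$ is proportional to $(1-t^2/d)^{(d-3)/2}$, and $r^2=o(d)$. Hence
\begin{equation}\label{eq:p}
p\asymp r^{-1/2}e^{-r/2},\qquad\text{so that}\qquad 1/p\le e^r,\qquad 1/(Kp)\le e^{2M}.
\end{equation}
The \emph{planted array} is generated as follows. Draw independent uniform unit vectors $u_1,\dots,u_K$ and independent uniform labels $z_i\in[K]$, for $i\in S$. Independently for each $i$, give $\xi_i$ a direction uniform on $\mathcal B(u_{z_i})$ and an independent squared length with law $\chi^2_d$.

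\begin{lemma}\label{lem:planted}
If $C_\star$ is large enough, the planted array has a trap of depth $4$ with probability $1-o(1)$.
\end{lemma}

\begin{lemma}\label{lem:second}
For large $d$, every Borel set of arrays with planted probability at least $3/4$ has standard Gaussian measure at least $e^{-\Lambda^4}/4$.
\end{lemma}

\noindent\textit{Proof of Lemma~\ref{lem:trap}:}
By the two lemmas, the closure of the set of arrays with a trap of depth $4$ has Gaussian measure at least $e^{-\Lambda^4}/4$. The Euclidean distance to this set is $1$-Lipschitz. By Gaussian concentration, it deviates from its mean by $t$ in either given direction with probability at most $e^{-t^2/2}$. Its mean is thus at most $\frac32\Lambda^2$. So with probability $1-o(1)$ we can write $\eps=\xi+\Delta$, where $\xi$ has a trap of depth $4$ and
\[
\sum_i\|\Delta_i\|^2\le9\Lambda^4\le d .
\]
Keep the same cells and vectors. Property (T1) is unchanged. Property (T2) holds for $\eps$ with a larger constant, because $\|\Delta_J\|^2\le d|J|$.

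For (T3), let $\mu(J)=(\xi_J-\tau\theta)/(|J|+\tau)$. Then
\[
\cE_\eps(J)-\cE_\xi(J)=\sum_{i\in J}\ip{\mu(J)}{\Delta_i}+\frac{\|\Delta_J\|^2}{2(|J|+\tau)} .
\]
Over the blocks of any partition, the last terms sum to a number in $[0,5\Lambda^4]$.

Fix $\Gamma$ with $|\Gamma|\le2s$, and let $e_k$ be the number of its displacements that touch cell $k$. For $J=A_k$ or $A_k^\Gamma$, we have $\mu(J)=v_k+W(J)/(|J|+\tau)$. By (T2) and \eqref{eq:W},
\[
\|\mu(J)\|\le C\sqrt r,\qquad \|\mu(A_k^\Gamma)-\mu(A_k)\|\le C\sqrt{de_k}/a .
\]
Thus the squared changes in the vector $\mu$ attached to each point sum to at most $Cr|\Gamma|+Cg\sum_ke_k\le Cd$. The Cauchy--Schwarz inequality gives
\[
\log w_\eps(\Gamma)-\log w_\xi(\Gamma)\le C\Lambda^2\sqrt d+5\Lambda^4\le Cd^{9/10}\le gs .
\]
So $\eps$ has a trap of depth $3$. \qed

\medskip
\noindent\textit{Proof of Lemma~\ref{lem:planted}:}
Let $v_1,\dots,v_{2K}$ be the vectors $\pm\sqrt r\,u_1,\dots,\pm\sqrt r\,u_K$. Put $i$ in the cell of $\pm\sqrt r\,u_{z_i}$ according to the sign of $\ip{\xi_i}{u_{z_i}}$. Write
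\[
\xi_i=(t_i/r)\,v_{k(i)}+\zeta_i,\qquad t_i=\ip{\xi_i}{v_{k(i)}}.
\]
The cell sizes are binomial with mean $a\ge\Lambda^4$, and $d/r^2\ge c\Lambda^3$. By binomial and $\chi^2$ tail bounds and \eqref{eq:cap}, with probability $1-o(1)$ property (T1) holds and $|\|\xi_i\|^2/d-1|\le1/r$ for all $i$. The latter implies $|t_i-r|\le1$.

Condition on the vectors $v_k$, the cells, the lengths $\|\xi_i\|$ and the $t_i$, and assume these properties. The $\zeta_i$ are then independent, and each is uniform on a sphere in $v_{k(i)}^\perp$ of radius at most $\|\xi_i\|$. Hence, for every vector $w$,
\begin{equation}\label{eq:mgf}
\E e^{\ip w{\zeta_i}}\le\exp\Big(\frac{\|\xi_i\|^2\|w\|^2}{2(d-1)}\Big)\le\exp\Big(\Big(1+\frac2r\Big)\frac{\|w\|^2}2\Big).
\end{equation}

\emph{Property (T2).} It suffices to treat $J\subseteq A_k$ and $|J|\le2s$ separately.

For nonempty $J\subseteq A_k$, integrating \eqref{eq:mgf} over a Gaussian $w$ gives $\E\exp(\|\zeta_J\|^2/(8|J|))\le2^{d/2}$. So $\|\zeta_J\|^2\le16d|J|$ except with probability $e^{-d}$, and there are only $e^{o(d)}$ such sets. The component of $\sum_{i\in J}(\xi_i-v_k)$ along $v_k$ has squared length at most $|J|^2/r\le d|J|$.

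For $|J|\le2s$ we argue without conditioning. The law of $(\xi_i)_{i\in J}$ has density at most $p^{-2s}\le e^{2d}$ with respect to the standard Gaussian law, and there are at most $(N+1)^{2s}\le e^{2d}$ such sets. By a $\chi^2$ tail bound, with probability $1-o(1)$ all of them satisfy $\|\xi_J\|^2\le Cd|J|$. Finally, $|J|^2\|v_k\|^2\le2d|J|$.

\emph{Property (T3).} By \eqref{eq:mgf}, $\PP(|\ip{\zeta_i}{v_l}|>2r)\le N^{-4+o(1)}$. So the event $\mathcal H$ that (T2) holds and $|\ip{\xi_i}{v_l}|\le4r$ for all $i,l$ has probability $1-o(1)$.

Fix $\Gamma$ with $|\Gamma|\le2s$, and define $e_k$ as above. Put $I_k=A_k\cap A_k^\Gamma$, $b_k=|A_k|+\tau$ and
\[
V_k=\sum_{i\in A_k^\Gamma\setminus A_k}(\xi_i-v_k)-\sum_{i\in A_k\setminus A_k^\Gamma}(\xi_i-v_k).
\]
We compare $\log h_\xi(A_k^\Gamma)$ with $\log h_\xi(A_k)$ on $\mathcal H$, using \eqref{eq:expand} with $v=v_k$.
\begin{itemize}
\item The factorial and the power of $1+\sigma^2|J|$ change the logarithm by at most $Ce_k(\log a+d/a)\le Cge_k$.
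\item By \eqref{eq:W}, changing the denominator of the last term in \eqref{eq:expand} to $b_k$ costs at most $Cda\cdot e_k/a^2=Cge_k$.
\item Each of the two sums in $V_k$ has squared length at most $Cde_k$. Hence $\|W(A_k^\Gamma)\|^2-\|W(A_k)\|^2\le2\ip{W(I_k)}{V_k}+Cde_k$.
\item We have $W(I_k)=\zeta_{I_k}+v_k\sum_{i\in I_k}(t_i-r)/r-\tau(\theta+v_k)$. Since $|\ip{v_k}{V_k}|\le5re_k$ and $\|\theta+v_k\|\le C\sqrt d$, the last two terms contribute at most $Cge_k$ to $\ip{W(I_k)}{V_k}/b_k$.
\end{itemize}
Summing over $k$, and using $\sum_ke_k=2|\Gamma|$, we get
\[
w_\xi(\Gamma)\mathbf 1_{\mathcal H}\le e^{Cg|\Gamma|}\prod_{(i,l)\in\Gamma}e^{\ip{\xi_i}{v_l}-t_i}\ \prod_ke^{\ip{\zeta_{I_k}}{V_k}/b_k}\,\mathbf 1\{\|V_k\|^2\le Cde_k\}.
\]
The $V_k$ depend only on the displaced points. Integrate first over the other points. By \eqref{eq:mgf}, the second product has conditional mean at most $\prod_k\exp(C|I_k|de_k/b_k^2)\le e^{Cg|\Gamma|}$. The factors of the first product are independent. By \eqref{eq:mgf} and (T1), each has mean at most $e^{4-r/2}=e^{4-M}/(2K)$. Therefore
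\[
\E\,w_\xi(\Gamma)\mathbf 1_{\mathcal H}\le\big(e^{C_1g-M}/(2K)\big)^{|\Gamma|},
\]
where $C_1\ge0$ does not depend on $C_\star$.

In a graph of maximum degree $L$, at most $(eL)^t$ connected sets of $t$ vertices contain a given vertex \cite[Lemma 2.1]{BCKL}. There are at most $N^2$ displacements. Each cell is touched by at most $3N$ of them, so each displacement is linked to at most $6N$ others. Since $N=2Ka$, the connected sets of size $t$ contribute in expectation at most
\[
N^2\big(6ea\,e^{C_1g-M}\big)^t .
\]
By \eqref{eq:params}, $6ea\le e^{2g}$. With $C_\star=C_1+7$, the last display is at most $N^2e^{-5gt}$. Now sum over $s\le t\le 2s$ and apply Markov's inequality. As $\Lambda=o(gs)$, property (T3) holds with $\gamma=4$ with probability $1-o(1)$. \qed

\medskip
\noindent\textit{Proof of Lemma~\ref{lem:second}:}
Given the directions and labels, $\xi_i$ has density $\mathbf 1\{\xi_i/\|\xi_i\|\in\mathcal B(u_{z_i})\}/p$ with respect to $\mathcal N(0,I_d)$. For unit vectors with $\ip u{u'}=\rho$, define
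\[
\psi(\rho)=p^{-2}\,\PP\big(\omega\in\mathcal B(u)\cap\mathcal B(u')\big).
\]
Then $0\le\psi\le1/p$, and $\E\psi(\rho)=1$ when $u'$ is uniform.

\emph{Two estimates on $\psi$.} The joint density of $(t,t')=(\ip\omega u,\ip\omega{u'})$ is
\[
\frac{d-2}{2\pi\sqrt{1-\rho^2}}\Big(1-\frac{t^2+t'^2-2\rho tt'}{1-\rho^2}\Big)_+^{(d-4)/2}.
\]
Suppose that $t^2,t'^2\le(r+1)/d$ and $|\rho|\le1/r$. The logarithm of the ratio of this density to its value at $\rho=0$ is
\[
(d-4)\rho tt'/(1-t^2-t'^2)+O(r\rho^2).
\]
The first term is $O(r|\rho|)$ and odd in $t'$. Since the bands are symmetric, $\psi(\rho)=\psi(0)(1+O(r^2\rho^2))$. By \eqref{eq:cap}, the event $|\rho|>1/r$ has probability at most $2e^{-d/(2r^2)}$, while always $\psi\le e^r$. So $\E\psi=1$ and $\E\rho^2=1/d$ imply $\psi(0)\le2$. Using $\E\rho^4\le3/d^2$, we obtain
\begin{equation}\label{eq:var}
\mathrm{Var}\,\psi\le\E(\psi-\psi(0))^2\le Cr^4/d^2 .
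\end{equation}

Next put $\eta=16M/r$, which tends to zero. Call $u,u'$ \emph{close} if $|\rho|>1-\eta$. If they are not close, any $\omega\in\mathcal B(u)\cap\mathcal B(u')$ satisfies $d\ip\omega{u''}^2\ge r(1+\eta/2)$ for one of the unit vectors $u''$ proportional to $u\pm u'$. By \eqref{eq:cap} and \eqref{eq:p},
\begin{equation}\label{eq:far}
\psi(\rho)/K\le Cre^{M-r\eta/4}\le e^{-2M}\le1/(4a)\qquad\text{if }|\rho|\le1-\eta .
\end{equation}
The probability of being close is at most $(2\eta)^{(d-1)/2}$.

\emph{A truncated second moment.} For $\mathbf u=(u_1,\dots,u_K)$, let
\[
G_{\mathbf u}(u')=\frac1K\sum_{k=1}^K\psi(\ip{u_k}{u'}),\qquad
\Phi(G)=\max(G/2,1)^{4a}\,e^{2a(\min(G,2)-1)} .
\]
Call $\mathbf u$ \emph{regular} if $\E_{u'}\Phi(G_{\mathbf u}(u'))\le1+\Lambda^4/K$. We show below that this has probability $1-o(1)$.

Restrict the planted construction to the event that $\mathbf u$ is regular and no label is used more than $4a$ times. This event has probability $1-o(1)$, since each label is used $2a$ times on average. Let $Z$ be the density of the resulting sub-probability law of the array with respect to the Gaussian law $\PP_0$.

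Write $Z^2$ as an average over independent copies $(\mathbf u,z)$ and $(\mathbf u',z')$. Integrating over the array gives $\prod_i\psi(\ip{u_{z_i}}{u'_{z'_i}})$. Drop the restrictions on $z$ and $\mathbf u'$, and average over $z$. This leaves $\prod_iG_{z_i'}$, where $G_l=G_{\mathbf u}(u'_l)$. Now factor $G_l=\max(G_l/2,1)\min(G_l,2)$. The restricted average over $z'$ is at most
\[
\prod_{l=1}^K\max(G_l/2,1)^{4a}\,\Big(\frac1K\sum_{l=1}^K\min(G_l,2)\Big)^N\le\prod_{l=1}^K\Phi(G_l),
\]
where we used $t\le e^{t-1}$ and $N=2aK$. The $u'_l$ are independent, so regularity gives $\E_0Z^2\le e^{\Lambda^4}$.

If a set $\mathcal F$ has planted probability at least $3/4$, then $\E_0Z\mathbf 1_{\mathcal F}\ge1/2$. The Cauchy--Schwarz inequality gives $\PP_0(\mathcal F)\ge e^{-\Lambda^4}/4$, as claimed.

\emph{Regularity.} The function $\Phi$ is convex and $\Phi(1)=1$, so $\E_{u'}\Phi(G_{\mathbf u}(u'))\ge1$ for every $\mathbf u$. By Markov's inequality, it suffices to prove
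\begin{equation}\label{eq:Phi}
\E\,\Phi(G)\le1+C\Lambda^3/K,
\end{equation}
where $u'$ is fixed and $G=\sum_kY_k$ is the sum of the independent variables $Y_k=\psi(\ip{u_k}{u'})/K$.

Suppose first that no $u_k$ is close to $u'$. We have $\Phi(G)\le e^{2a(G-1)}=\prod_ke^{X_k}$, where $X_k=2a(Y_k-1/K)$. By \eqref{eq:far}, $X_k\le1$, and so $e^{X_k}\le1+X_k+X_k^2$. This quadratic is positive everywhere, and $\E X_k=0$. By \eqref{eq:var} and \eqref{eq:params}, this case contributes at most
\[
(1+\E X_1^2)^K\le\exp\big(4a^2\,\mathrm{Var}\,\psi/K\big)\le1+C\Lambda^3/K .
\]

In the remaining case we use $\Phi(G)\le e^{2a}\prod_k(1+Y_k)^{4a}$. By \eqref{eq:far} and \eqref{eq:p},
\begin{align*}
\E\big[(1+Y_k)^{4a};\ u_k\text{ not close}\big]&\le1+8a/K,\\
\E\big[(1+Y_k)^{4a};\ u_k\text{ close}\big]&\le(2\eta)^{(d-1)/2}e^{12aM}\le e^{-d}.
\end{align*}
The last inequality holds because $aM=C_\star d$ and $\eta\to0$. A union bound over the close index shows that this case contributes at most
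\[
e^{2a}Ke^{-d}(1+8a/K+e^{-d})^K=e^{-d+o(d)}\le1/K .
\]
This proves \eqref{eq:Phi} and the lemma. \qed

\section{Discussion}\label{sec:disc}

We have shown that standard split--merge moves give polynomial mixing on model-generated data when the dimension is at least a constant multiple of $N+\log n$, and that they can be exponentially faster than Gibbs sampling there. We have also shown that no split--merge sampler has a polynomial mixing guarantee for all $n$ and $d$. The second result is a property of the posterior and the adjacency relation, so better proposals cannot remove it. Avoiding it requires larger moves, a change of target such as tempering, or control of the starting state.

Our bounds leave open the range in which $N$ lies between order $d$ and $d^{\log d}$. The Peierls argument needs displacements to be rare enough that their components stay small, and our construction does not achieve this when $N$ is polynomial in $d$.

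The lower bound also concerns the worst starting state, and we prove only that a trap exists. It does not show that a sampler started from one cluster, or from singletons, is likely to reach one. Whether the standard sampler converges quickly from those starts for all $N$ is an open question, as is the extension of both bounds to kernels with unknown covariance.

\end{document}
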